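# The Memory Cost of Spatial Adaptation in Online Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet thresholding keeps few coefficients, but it inspects many more in order to select them. We determine what this selection costs a learner that reads $T$ observations in a stream and retains $m$ bits. The results concern the square loss, bounded labels and a fixed dimension $d$, and hold up to factors polylogarithmic in $T$, in both regret and memory.

For i.i.d. data with uniform inputs, we give a regret formula for every bounded regression function. At most $m$ coefficients can be kept, and keeping one at level $j$ costs $1+2^{jd}/m$, where the oracle of Donoho and Johnstone pays $1$. One algorithm attains this formula in polylogarithmic time per round. No learner improves on it uniformly over the functions with smaller or rearranged coefficients.

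We then find the minimax regret with $m$ bits over every bounded Besov ball, for all $s>0$ and $0<p,q\le\infty$, including $s\le d/p$. We also do so for arbitrary labels, provided that the data are independent of the learner's randomness, the inputs have a bounded average density, and the comparator is fixed in advance. For bounded variation in the plane, the answer in both models is $T^{3/4}m^{-1/4}+T/m$ for $m\le T$. The optimal regret $\sqrt T$ therefore requires about as much memory as the whole sample.

## 1 Introduction

In online regression, a learner receives an input $x_t\in[0,1)^d$, predicts $\hat y_t$, and then sees a label $y_t\in[-1,1]$. Its regret against a function $f$ after $T$ rounds is

$$R_T(f)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-f(x_t))^2 .$$

Liautaud, Gaillard and Wintenberger [15] showed that wavelet methods attain the minimax regret over Besov balls $B^s_{pq}$ with $s>d/p$, without knowing $(s,p,q)$. They view their method as an online counterpart of thresholding, and they leave open the range $s<d/p$, which contains images with edges. Their algorithms keep a number for every wavelet whose support has been visited. On well-spread inputs this takes as much space as the data.

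We ask whether this is necessary: can spatial adaptation be carried out on a stream, with memory comparable to the size of its output? A learner with little memory can examine only a few cells of a fine grid at a time, so it is slow to find the cells that matter. We quantify this *search cost* up to logarithms. For i.i.d. data, it makes the answer negative exactly when $s/d<2/p-1$. Table 1 gives the resulting memory requirements.

**Thresholding and spatial adaptation.** Donoho and Johnstone [12] showed that thresholding nearly matches an oracle that pays $1/T$ in risk for each coefficient it keeps. This gives near-minimax rates over Besov balls [13]; see [10] for bounded functions of bounded variation. Minimax rates for adversarial sequences go back to [20], and chaining algorithms to [14]. The online wavelet method of [15] is applied to batch estimation in [16]. None of these works bounds the error in terms of the available memory.

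**Nonparametric regression with limited memory.** For homogeneous smoothness classes in one dimension, Zhang and Simon [26] and Quan and Lin [19] showed that about $T^{1/(2s+1)}$ bits are necessary and sufficient to reach the minimax rate in one pass. This is the space needed to write down an accurate estimate. In our new regime the requirement is polynomially larger than that, and it remains so with polylogarithmically many passes. Gaps between memory and model size were known in high-dimensional problems [6, 23]. Here they occur for classical smoothness classes in every fixed dimension.

**Search under information constraints.** Our main lower bound adapts the hide-and-seek argument of Shamir [22] and the distributed data-processing method of Braverman et al. [5]. The line $s/d=2/p-1$ also appears as an elbow in density estimation under privacy or per-sample communication constraints [1, 8].

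The harder part of this paper is the upper bound for arbitrary labels, where a cell may be informative only in bursts and decoys may fill the memory. Bounded-memory methods for experts and bandits [7, 17, 18] have regret at least of order $\sqrt T$ against a single action. We need a cost per cell that is polylogarithmic in $T$. We obtain it by combining online boosting [4] with a new eviction rule. As in Peng and Zhang [18], old candidates are never affected by younger ones.

**Table 1.** Memory needed to attain the unconstrained minimax regret, up to logarithms, for $p\ge1$ and $\sigma=s/d$. Each entry is necessary and sufficient (Theorem 3).

| Data | Regime | Regret | Bits |
|---|---|---|---|
| i.i.d. model | $\sigma\ge\frac2p-1$ | $T^{\frac1{2\sigma+1}}$ | $T^{\frac1{2\sigma+1}}$ |
| i.i.d. model | $\frac1p-\frac12\le\sigma<\frac2p-1$ | $T^{\frac1{2\sigma+1}}$ | $T^{\frac4{p(2\sigma+1)}-1}$ |
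| i.i.d. model | $\sigma<\frac1p-\frac12$ | $T^{1-\sigma p}$ | $T$ |
| Assumption 1 | $\sigma\ge\frac12$ | $T^{\frac1{2\sigma+1}}$ | as in the i.i.d. model |
| Assumption 1 | $\sigma<\frac12$ | $T^{1-\sigma}$ | $\max\{T^{1-\sigma},T^{\frac2p-1}\}$ |

**Context and notation.** A learner *with $m$ bits* carries an $m$-bit state from one round to the next. Its prediction depends on this state, on $t$, on $x_t$ and on its own randomness. Its next state may also depend on $y_t$. Our lower bounds allow unlimited computation and a random string that can be reread for free. Our algorithms store all the randomness that they reuse.

We take $T\ge2$, and set $L=\lceil\log_2T\rceil+1$ and $J=\lceil(L-1)/d\rceil$. We write $A\lesssim A'$ for $A\le CL^CA'$, and $A\approx A'$ when this holds in both directions. The constants $C$ and $c$ may depend on $d$ and on the fixed parameters of the model and function class. They never depend on $T$, $m$, the number of passes or the individual function.

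## 2 Background and function representation

Let $\mathcal D_j$ be the set of the $N_j=2^{jd}$ dyadic cubes of level $j$, and let $|Q|$ denote volume. Then $N_{J-1}<T\le N_J$. We fix an integer $S\ge1$, and "polynomial" always means of total degree less than $S$.

**Wavelet coefficients.** Let $\Pi_j$ be the $L^2$ projection onto the functions that are polynomial on each cube of $\mathcal D_j$. For $Q\in\mathcal D_j$, put

$$\beta_Q(f)=\|(\Pi_{j+1}-\Pi_j)f\|_{L^2(Q)} .$$

This is the Euclidean norm of the coefficients attached to $Q$ in Alpert's wavelet basis [2], which is the Haar basis when $S=1$. If $|f|\le1$, then $\beta_Q^2\le|Q|$.

**Besov balls.** For $0<s<S$ and $0<p,q\le\infty$, let

$$\|f\|_{B^s_{pq}}=\|f\|_p+\big\|\big(2^{js}\omega_S(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q},$$

where $\omega_S$ is the modulus of smoothness of order $S$. For a fixed radius $F>0$, let $\mathcal B$ be the set of $f$ with $\|f\|_{B^s_{pq}}\le F$ and $|f|\le1$. We write $\sigma=s/d$.

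**Data.** In the *i.i.d. model with regression function $f$*, the pairs $(x_t,y_t)$ are i.i.d., $x_t$ is uniform, and $\mathbb E[y_t\mid x_t]=f(x_t)$. Our second model places no structure on the labels.

**Assumption 1.** *The sequence $(x_t,y_t)_{t\le T}$ is independent of the learner's randomness. For a fixed $D\ge1$ and every measurable set $A$, we have $\frac1T\sum_t\mathbb P(x_t\in A)\le D|A|$.*

The inputs may be dependent, and the labels may depend on all of them. The comparator is fixed before the data are drawn. Restrictions of this kind are needed when $s<d/p$, because $\mathcal B$ then interpolates arbitrary labels at any finite set of distinct points.

## 3 Online wavelet search with bounded memory

### 3.1 Algorithm: Boosted Wavelet Search

Let $m\le T$ be a power of two. The algorithm is a chain of independently randomized stages. Each stage receives a prediction $u_t\in[-1,1]$ from the previous one and tries to predict the residual $r_t=y_t-u_t$. We describe one stage.

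**Windows.** For each length $\tau\in\{1,2,4,\dots,2^{L-1}\}$, cut the rounds into consecutive windows of $\tau$ rounds, truncating the last one. For a cube $Q$, let $\Phi_t$ be the vector made of $u_t$ and of the monomials of $x_t$, in coordinates that map $Q$ to the unit cube. A window $I$ is *loud* for $Q$ if

$$\max_{z}\Big\{\sum_{t\in I:\,x_t\in Q}\big[r_t^2-(r_t-z\cdot\Phi_t)^2\big]-\frac{|z|^2}{T}\Big\}\ge\kappa, \tag{1}$$

and *quiet* otherwise. The threshold $\kappa$ is a sufficiently large integer multiple of $L$.

**Local forecasters.** A local forecaster for $(Q,I)$ runs on the rounds $t\in I$ with $x_t\in Q$. It aggregates two predictions of $r_t$ by exponential weights with rate $1/32$. The first is zero, with prior weight $1-1/T$. The second is the Vovk–Azoury–Warmuth prediction [3, 25] with features $\Phi_t$ and ridge parameter $1/T$, clipped to $[-2,2]$.

**Groups.** At each level $j\le J$, the cubes are divided into groups. If $N_j\le m$, each cube forms its own group. Otherwise, identify $\mathcal D_j$ with $\mathbb F_2^{jd}$, apply a uniformly random invertible linear map, and group the cubes by the first $\log_2m$ bits of their image. This gives $m$ groups of size $N_j/m$. Two given cubes share a group with probability at most $1/m$.

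**Stacks.** For each level, window length and group, the stage keeps a *stack*: a list of entries (cube, credit), ordered from oldest to youngest. A cube may appear more than once.

1. When a window opens, a uniformly random cube of the group is appended with credit zero.
2. During the window, every entry runs a fresh local forecaster.
3. When the window closes, the entries are processed from oldest to youngest. An entry receives one credit if the window was loud for its cube. It is then charged a *rent*, equal to $1/(4T)$ plus the total rent that older entries have just paid. It pays if it can, and otherwise it is deleted without paying.

Rents double along the stack, and no credit exceeds $T$. A stack therefore has at most $2L+2\le3L$ entries. In each round, at most $B=3L^3$ forecasters of the stage are called.

> **Algorithm 1: Boosted Wavelet Search.** The parameters are $T,m,S$. There are $M=O(L^{10})$ stages. At round $t$:
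>
> 1. Receive $x_t$ and set $u^0_t=0$.
> 2. For $i=1,\dots,M$, let $V$ be the sum of the outputs of the forecasters of stage $i$ whose cube contains $x_t$. Let $u^i_t$ be $u^{i-1}_t+V/B$, clipped to $[-1,1]$.
> 3. Predict $\hat y_t=u^M_t$ and receive $y_t$.
> 4. Update each stage $i$ with the residual $y_t-u_t^{i-1}$.

### 3.2 Regret analysis of Boosted Wavelet Search (Alg. 1)

The following guarantee holds on every fixed sequence. Write $K_Q=1/(m|Q|)$.

**Theorem 1 (Oracle inequality).** *Algorithm 1 uses $m\operatorname{polylog}(T)$ bits and, after initialization, $\operatorname{polylog}(T)$ time per round.*

*Fix a sequence $(x_t,y_t)_{t\le T}$, and let $n_Q$ be the number of its inputs in $Q$. Let $\mathcal P$ be a partition into at most $4^dL^2m$ dyadic cubes of level at most $J$, and let $g$ be polynomial on each of them. Let $h=\sum_Qh_Q\mathbf 1_Q$, where $Q$ ranges over all cubes of level at most $J$ and each $h_Q$ is a polynomial. Put*

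$$\theta_Q=\sup_Q|h_Q|,\qquad \Sigma=\sum_Q\theta_Q\sqrt{n_Q}.$$

*If $|g|$ and all the $\theta_Q$ are bounded by a fixed constant, then*

$$\mathbb E R_T(g+h)\lesssim\sum_{Q\in\mathcal P}(1+K_Q)+\Sigma+\frac{\Sigma^2}{m}+\sum_Q\Big(\theta_Q^2n_Q+\min\big\{\theta_Qn_Q,\ (\theta_Q^4n_Q^2K_Q)^{1/3}\big\}\Big). \tag{2}$$

The proof is in Appendix A. When $h=0$, each cell costs $1$ to fit and $K_Q$ to find. The other terms pay for the many small coefficients of the comparator, which matter when the labels are arbitrary.

## 4 Optimal adaptation with limited memory

### 4.1 A formula for each function

For $|f|\le1$, define

$$\mathcal I_{T,m}(f)=1+\min_{\#\mathcal A\le m}\Big\{\sum_{Q\in\mathcal A}\Big(1+\frac1{m|Q|}\Big)+T\sum_{Q\notin\mathcal A}\beta_Q(f)^2\Big\},$$

where $\mathcal A$ ranges over sets of dyadic cubes. As $m\to\infty$ this tends to $1+\sum_Q\min\{1,T\beta_Q^2\}$, which is $T$ times the ideal risk of [12].

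Let $\mathcal C(f)$ be the class of functions $g$ with $|g|\le1$ such that, on every level, the decreasing rearrangement of $(\beta_Q(g))_Q$ is dominated by that of $(\beta_Q(f))_Q$. Every $g\in\mathcal C(f)$ satisfies $\mathcal I_{T,m}(g)\le\mathcal I_{T,m}(f)$.

**Theorem 2 (Ideal adaptation with $m$ bits).** *Let $|f|\le1$, and let $m\le T$ be a power of two.*

*(a) If Assumption 1 holds and $\mathbb E[y_t\mid x_t]=f(x_t)$ for all $t$, then Algorithm 1 satisfies $\mathbb ER_T(f)\lesssim\mathcal I_{T,m}(f)$.*

*(b) For every learner with at most $m/(4L)$ bits, there is an i.i.d. model with regression function $g\in\mathcal C(f)$ in which $\mathbb ER_T(g)\gtrsim\mathcal I_{T,m}(f)$.*

The proof is in Appendix C. Limited memory thus has two effects. It caps the number of coefficients, and it raises the threshold at level $j$ from $T^{-1/2}$ to $\sqrt{(1+2^{jd}/m)/T}$.

### 4.2 Minimax rates over Besov balls

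Define the search exponent

$$\chi=\begin{cases}\dfrac{\sigma p}{2}&\text{if }\sigma p\le1,\\[2mm] 1-\dfrac1{2(1+\sigma-1/p)}&\text{if }\sigma p>1.\end{cases}$$

For $\gamma>0$ and an integer $\pi\ge1$, set

$$\rho(\gamma,\pi)=\max\Big\{\underbrace{T^{-\frac{2\sigma}{2\sigma+1}},\ T^{-\gamma}}_{\text{estimation}},\ \ \underbrace{m^{-2\sigma},\ m^{-\frac{\gamma}{1-\gamma}}}_{\text{storage}},\ \ \underbrace{(m\pi T)^{-\chi}}_{\text{search}}\Big\}, \tag{3}$$

where the fourth term is omitted if $\gamma\ge1$. A *$\pi$-pass estimator with $m$ bits* reads the sample $\pi$ times in its original order, and then outputs a function determined by its state and its randomness.

**Theorem 3 (Minimax rates with $m$ bits).** *Let $0<s<S$, $0<p,q\le\infty$ and $1\le m,\pi\le T$. Each infimum below is over procedures with $m$ bits. Each supremum is over $f\in\mathcal B$ and over the stated laws of the data.*

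*(a) In the i.i.d. model with regression function $f$,*
$$\inf\sup\ \mathbb ER_T(f)\approx T\rho(\sigma p,1).$$

*(b) Under Assumption 1,*
$$\inf\sup\ \mathbb ER_T(f)\approx T\rho(\sigma\min\{p,1\},1).$$

*(c) For $\pi$-pass estimators in the i.i.d. model with regression function $f$,*
$$\inf\sup\ \mathbb E\|\hat f-f\|_2^2\approx\rho(\sigma p,\pi).$$

*A single learner attains (a) and (b) without knowing $s,p,q,F,D$ or the model.*

The proof is in Appendix D.

**When search matters.** The definition of $\chi$ gives

$$\chi\ge\frac{\sigma}{1+\sigma}\iff\sigma\ge\frac2p-1. \tag{4}$$

The quantity $(mT)^{-\sigma/(1+\sigma)}$ is a weighted geometric mean of $T^{-2\sigma/(2\sigma+1)}$ and $m^{-2\sigma}$. So the search term can be dropped when $\sigma\ge2/p-1$. Below this line, in the i.i.d. model, memory that just suffices to store an optimal estimate yields a polynomially worse rate.

For example, Suzuki [24] shows that least squares over ReLU networks with about $T^{1/(2\sigma+1)}$ nonzero weights is nearly minimax when $\sigma>1/p-1/2$. Suppose that also $\sigma<2/p-1$. By (c), no training procedure with memory of that order reaches this rate in polylogarithmically many passes in fixed order.

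**Bounded variation.** The embeddings $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$ and Theorem 3 give the following.

**Corollary 1.** *Let $d\ge2$ and $1\le m\le T$. Over the functions bounded by $1$ with total variation at most $1$, the minimax regret with $m$ bits is*

$$\approx\ T\,(mT)^{-\frac1{2d}}+T\,m^{-\frac1{d-1}},$$

*both in the i.i.d. model and under Assumption 1. In particular, regret $\lesssim T^{1-1/d}$ requires $m\gtrsim T$.*

In the plane, about $\sqrt T$ bits describe a minimax estimate. A learner restricted to that many bits has regret $T^{5/8}$ instead of $T^{1/2}$.

## Conclusion and perspectives

Spatial adaptation on a stream pays for estimating coefficients, for storing them and for finding them. We determined all three costs up to logarithms, for individual functions in the i.i.d. model and over the whole Besov scale in both models.

Our logarithmic exponents are large, and the constants grow quickly with $d$. The upper bounds do not cover data that react to past predictions. The multi-pass lower bound uses a fixed reading order, and we do not know whether it survives reshuffling between passes.

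# Appendix

## A Proof of Theorem 1

The implementation rounds inputs down to multiples of $2^{-J-L}$. It rounds labels, ridge predictions and stage outputs to multiples of $2^{-L}$. Rounding a sequence of bounded predictions changes its total loss by $O(1)$. Steps 1–5 concern the rounded data.

In Steps 1–4 we consider one stage and condition on the randomness of all earlier stages. The sequence $(u_t)$ is then fixed, and so is the set of loud windows of every cube.

**Step 1: Gain of a local forecaster.** The *gain* of predictions $v_t$ is $\sum_t[r_t^2-(r_t-v_t)^2]$. We use two standard facts.

- For features in $[-1,1]^n$ and responses in $[-2,2]$, the Vovk–Azoury–Warmuth forecaster has loss at most $\min_z\{\sum_t(r_t-z\cdot\Phi_t)^2+|z|^2/T\}+4n\ln(1+T^2)$ [25].
- On $[-2,2]$, exponential weights with rate $1/32$ has regret at most $32\ln(1/w)$ against an expert of prior weight $w$ [9, Chapter 3].

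Hence a local forecaster always gains at least $32\ln(1-1/T)\ge-64/T$. For $\kappa$ a large enough multiple of $L$, it gains at least $1$ on a loud window.

Let $G$ be the total number of credits awarded in the stage, and let $u'$ be the output of the stage. At most $BT$ forecasters are ever called. Convexity of the square gives

$$\sum_t(y_t-u_t)^2-\sum_t(y_t-u'_t)^2\ge G/B-C. \tag{5}$$

**Step 2: Credits earned by one stack.**

**Lemma 1.** *Consider one window length and one group, whose size $K$ is a power of two. If $\nu\ge1$ of its cubes have at least $k\ge1$ loud windows each, then its stack is awarded at least $\frac{k}{128}\min\{1,\nu k/K\}$ credits in expectation.*

*Proof.* We first prove a local claim. Take a range of consecutive windows and $\nu$ cubes. Suppose that $k$ loud windows of each cube are *marked* in this range, and that $\nu k\le K/2$. Then, whatever the stack contains at the start of the range,

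$$\mathbb E[\text{credits awarded}+\text{rent paid in the range}]\ge\frac{\nu k^2}{16K}. \tag{6}$$

Let $A_w$ be the set of cubes for which window $w$ is marked. Generate the cube appended in window $w$ as follows. Draw a *default* uniformly outside $A_w$. Independently, declare a *hit* on each $Q\in A_w$ with probability $1/K$, these events being disjoint. Append the cube that is hit if there is one, and the default otherwise. The appended cube is uniform. With probability at least $1/2$ there is no hit in the range.

Condition on the defaults. Let $c_w$ be the total rent paid in window $w$ in the run without hits. If $\sum_wc_w\ge k/4$, the expected rent is at least $k/8$, and (6) holds.

Suppose instead that $\sum_wc_w<k/4$. Call a marked window $w$ of $Q$ *safe* if, for every $w'\ge w$ in the range, the number of marked windows of $Q$ in $[w,w']$ is at least

$$\sum_{v=w}^{w'}\Big(c_v+\frac1{4T}\Big).$$

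Cover the unsafe windows of $Q$ from left to right by disjoint intervals that violate this condition. This shows that there are at most $k/4+1/4\le k/2$ of them. So $Q$ has at least $k/2$ safe windows.

Let $w$ be safe for $Q$. With probability at least $1/(2K)$, the first hit in the range is on $Q$ in window $w$. On this event, the entries older than the new one evolve exactly as in the run without hits, because younger entries never affect them. The new entry is therefore charged at most $c_v+1/(4T)$ in each window $v\ge w$. By safety, it survives the range and collects a credit in every marked window of $Q$ from $w$ on.

Starting from the $i$-th last safe window thus yields at least $i$ credits. The events considered are disjoint over $(Q,w)$, so the expected number of credits is at least $\nu\cdot\frac1{2K}\cdot\frac{k^2}8$. This proves (6).

We now deduce the lemma, using that the total rent never exceeds the total credit awarded. The case $K=1$ is immediate. If $k\le K/2$, apply (6) to $\min\{\nu,\lfloor K/(2k)\rfloor\}$ cubes. If $k>K/2\ge1$, take one cube and $\lfloor2k/K\rfloor\ge k/K$ disjoint ranges, each containing $K/2$ of its loud windows. Each range contributes $K/64$ in (6). ∎

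**Step 3: Counting loud windows.** Suppose that $\nu$ cubes of level $j$ have at least $k\ge1$ loud windows of a given length, and put $K=N_j/m$. We claim that

$$\mathbb EG\ge\frac{k}{384}\min\{m,\ \nu,\ \nu k/K\}. \tag{7}$$

If $K\le1$, then $G\ge\nu k$. Otherwise let $\alpha=\min\{1,k/K\}$. Keeping only $\lceil m/\alpha\rceil$ of the cubes if there are more, we may assume that $(\nu-1)\alpha\le m$.

Let $\nu_Q$ be the number of these cubes in the group of $Q$, so that $\alpha\,\mathbb E\nu_Q\le2$. Lemma 1, the bound $\min\{1,z\}\ge z/(1+z)$ and Jensen's inequality give

$$\mathbb EG\ge\frac k{128}\sum_Q\mathbb E\frac{\alpha}{1+\alpha\nu_Q}\ge\frac{k\nu\alpha}{384}.$$

This proves (7).

Let $k_Q$ be the number of loud windows of $Q$, over all lengths. Rank the cubes of each level by decreasing $k_Q$, and let $i_Q$ be the rank of $Q$. For some length, at least $i_Q/L$ cubes of that level have at least $k_Q/L$ loud windows. With $\Gamma=384L^3\,\mathbb EG$, inequality (7) gives $k_Q\min\{m,i_Q,i_Qk_Q/K_Q\}\le\Gamma$. Therefore

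$$k_Q\le\frac\Gamma m+\frac\Gamma{i_Q}+\sqrt{\frac{\Gamma K_Q}{i_Q}}. \tag{8}$$

Summing over all levels $j\le J$, we also have $\sum_Q1/i_Q\le CL^2$.

**Step 4: Regret of the incoming predictions.** In this step, norms and inner products are taken over rounds. The regret of $u$ against $f=g+h$ is $\mathrm{Reg}(u)=2\langle r,f-u\rangle-\|f-u\|^2$. Since $\|f-u\|^2\ge\frac12\|g-u\|^2-\|h\|^2$,

$$\mathrm{Reg}(u)\le\Big[2\langle r,g-u\rangle-\tfrac12\|g-u\|^2\Big]+2\langle r,h\rangle+L\sum_Q\theta_Q^2n_Q. \tag{9}$$

Fix a cube $Q$. Start from the window containing all rounds, and split loud windows recursively into halves. Windows of length one are quiet, because $\kappa>4$. This partitions time into at most $1+k_Q$ quiet windows. We discard those in which $Q$ is not visited.

On a cube $Q\in\mathcal P$, we have $(g(x_t)-u_t)/2=z\cdot\Phi_t$ for a vector with $|z|\le C$. By (1), each quiet window contributes at most $2\kappa+C/T$ to the bracket in (9). There are at most $T$ visited windows over all $Q\in\mathcal P$. Using (8), the bound $\sqrt{\Gamma K_Q/i_Q}\le\Gamma/i_Q+K_Q$ and the size of $\mathcal P$, the bracket is at most

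$$C+2\kappa\sum_{Q\in\mathcal P}(1+k_Q)\le C+2\kappa\sum_{Q\in\mathcal P}(1+K_Q)+CL^3\Gamma .$$

Next apply (1) to the multiples of $h_Q$. On a quiet window with $n\ge1$ visits to $Q$, this bounds the sum of $r_th_Q(x_t)$ over these visits by $C\theta_Q\sqrt{\kappa n}$. By Cauchy–Schwarz,

$$\langle r,h_Q\mathbf 1_Q\rangle\le C\sqrt\kappa\,\min\Big\{\theta_Qn_Q,\ \theta_Q\sqrt{(1+k_Q)n_Q}\Big\}.$$

Insert (8), and use the three inequalities

$$\Sigma\sqrt{\frac\Gamma m}\le\Gamma+\frac{\Sigma^2}m,\qquad \theta_Q\sqrt{\frac{n_Q\Gamma}{i_Q}}\le\frac\Gamma{i_Q}+\theta_Q^2n_Q,$$

$$\theta_Q\sqrt{n_Q}\Big(\frac{\Gamma K_Q}{i_Q}\Big)^{1/4}\le\frac\Gamma{i_Q}+(\theta_Q^4n_Q^2K_Q)^{1/3}.$$

Let $\mathcal E$ be the right-hand side of (2). We obtain

$$\mathrm{Reg}(u)\le CL\,\mathcal E+\Lambda\,\mathbb EG/B,\qquad\Lambda=C'L^9, \tag{10}$$

where $C'\ge1$ depends only on $d$ and $S$.

**Step 5: Boosting.** Let $\bar R_i=\mathbb E\,\mathrm{Reg}(u^i)$. Inequalities (5) and (10) give

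$$\bar R_{i-1}\le\mathcal E'+\Lambda(\bar R_{i-1}-\bar R_i),\qquad\mathcal E'=CL\,\mathcal E+C\Lambda .$$

Equivalently, $\bar R_i-\mathcal E'\le(1-1/\Lambda)(\bar R_{i-1}-\mathcal E')$. Since $\bar R_0\le T$, the choice $M=\lceil\Lambda\ln T\rceil$ yields $\bar R_M\le\mathcal E'+1\lesssim\mathcal E$.

**Step 6: Precision, space and time.** Rounding keeps every input in its cube of level $J$. On such a cube, $g+h$ is a polynomial bounded by $CL$, so it is $CL2^J$-Lipschitz. Returning to the original data therefore changes the regret by $O(L^2)$.

An entry stores its cube, its credit, its ridge statistics and two cumulative losses. These are exact numbers of $O(L)$ bits, and they determine whether (1) holds. There are $O(ML^3m)$ entries, and each linear map takes $O(L^2)$ bits.

A stack needs to be updated only when its group is visited. In an unvisited window no credit is awarded, and the new entry is deleted when the window closes. Rents are constant between deletions of the other entries. Any number of such windows can therefore be simulated with $O(L^2)$ arithmetic operations. Each round visits at most $ML^2$ stacks. ∎

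## B A lower bound for sparse regression functions

Let $\psi$ be supported in the unit cube, with $|\psi|\le1$ and $c_\psi=\int\psi^2>0$. Let $\psi_Q$ be its copy on $Q$, with the same height. For $N=N_j$, $1\le k\le N$ and $0<a\le1$, let $\mathcal H(N,k,a)$ consist of the functions

$$g_\xi=\mu\sum_{Q\in\mathcal D_j}\xi_Q\psi_Q,\qquad0\le\mu\le a,$$

where $\xi\in\{-1,0,1\}^N$ has at most $k$ nonzero entries. Inputs are uniform, and labels are signs with mean $g_\xi(x_t)$.

**Lemma 2.** *For each bound below, there is a prior on $\mathcal H(N,k,a)$ under which it holds for every $\pi$-pass estimator with $m$ bits.*

*(i) $\displaystyle\mathbb E\|\hat f-g_\xi\|_2^2\gtrsim k\min\Big\{\frac{a^2}N,\ \frac1T\Big(1+\frac N{m\pi}\Big)\Big\}$.*

*(ii) If $k\ge4m$, then $\displaystyle\mathbb E\|\hat f-g_\xi\|_2^2\ge\frac{c_\psi ka^2}{2N}$.*

In the i.i.d. model, the regret of a learner is $\sum_t\mathbb E\|\hat f_t-g_\xi\|_2^2$, where its round-$t$ predictor $\hat f_t$ is a one-pass estimator. So $T$ times each bound, with $\pi=1$, is a lower bound on regret.

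**Step 1: Storage.** Fix $k$ cubes, give them independent uniform signs, and take $\mu=a$. Let $\bar\xi_Q$ be the mean of $\xi_Q$ given the final state and the estimator's randomness.

By Pinsker's inequality, $\frac12\mathbb E\bar\xi_Q^2$ is at most the information that the state carries about $\xi_Q$, given the randomness. These informations sum to at most $m$, since the signs are independent. Maximizing over $\hat f$ conditionally on the state and the randomness gives

$$\mathbb E\big[2\langle\hat f,g_\xi\rangle-\|\hat f\|_2^2\big]\le\frac{c_\psi\mu^2}N\sum_Q\mathbb E\bar\xi_Q^2\le\frac{2mc_\psi\mu^2}N. \tag{11}$$

As $\|g_\xi\|_2^2=kc_\psi\mu^2/N$, this proves (ii).

**Step 2: Reduction of (i) to testing.** Choose $k$ disjoint sets of $n=\lfloor N/k\rfloor$ cubes. Independently for each set, leave it empty with probability $1/2$, and otherwise put $\xi_Q=1$ on one uniformly chosen cube. All other entries of $\xi$ are zero.

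Let $P_\xi$ be the joint law of the final state and the randomness. If $\xi_Q=0$, let $\xi^{+Q}$ be $\xi$ with that entry changed to $1$. Suppose that, for every $\xi$,

$$\sum_{Q:\,\xi_Q=0}\mathrm{KL}(P_\xi\,\|\,P_{\xi^{+Q}})\le N/8. \tag{12}$$

Average this divergence over the $kn\ge N/2$ chosen cubes $Q$, with $\xi$ conditioned on the set of $Q$ being empty. The average is at most $\frac2{kn}\cdot\frac N8\le\frac12$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

Guess each $\xi_Q\in\{0,1\}$ by comparing $\hat f$ with $0$ and $\mu\psi_Q$ in $L^2(Q)$. Given the other sets, the configurations "empty" and "$\xi_Q=1$" each have probability at least $1/(2n)$. The expected number of wrong guesses is therefore at least $kn\cdot\frac1{2n}\cdot\frac12=k/4$.

Each wrong guess costs at least $c_\psi\mu^2/(4N)$. So (12) implies a risk of at least $c_\psi k\mu^2/(16N)$.

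**Step 3: Bounding the divergences.** For $\mu\le1/2$, one label in $Q$ contributes at most $-\frac12\ln(1-\mu^2)\le\mu^2$ to the divergence. The sum in (12) is thus at most $\mu^2T$, even given the inputs. The choice $\mu^2=\min\{a^2,1/4,N/(8T)\}$ proves (i) without the term $N/(m\pi)$. This is enough when $N>T$.

Now let $N\le T$. Cut the sample into $\lceil T/N\rceil$ consecutive blocks of at most $N$ points. Let $Z$ list the states at the ends of the blocks, over all passes. It has at most $2m\pi T/N$ bits. Put $\ell=2L+2$ and

$$\mu^2=\frac1{256\,\ell^2}\min\Big\{a^2,\frac{N^2}{m\pi T}\Big\}.$$

For each of the at most $2T$ pairs (cube, block), the number of visits exceeds $\ell$ with probability at most $1/(\ell+1)!$. So all these numbers are at most $\ell$, except with probability $1/T$. The exceptional inputs contribute at most $\mu^2$ to the sum in (12). Condition on non-exceptional inputs and on the estimator's randomness.

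Let $Y_{Q,b}$ be the labels of block $b$ that fall in $Q$. When $\xi_Q=0$, their likelihood ratio between $\xi^{+Q}$ and $\xi$ is

$$W_{Q,b}=\prod_{t\in b}\big(1+\mu\psi_Q(x_t)y_t\big),\qquad|W_{Q,b}-1|\le2\mu\ell\le\tfrac12 .$$

A value of $Z$ fixes the state at the start and end of each block in each pass. It therefore imposes a separate constraint on the labels of each block, and the blocks remain independent given $Z$. It follows that the likelihood ratio of $Z$ is $\prod_bw_{Q,b}$, where $w_{Q,b}=\mathbb E_\xi[W_{Q,b}\mid Z]$.

Each $w_{Q,b}$ has mean $1$, and $-\ln w\le1-w+(w-1)^2$ for $w\ge1/2$. Hence the divergence between the two laws of $Z$ is at most

$$\sum_b\mathbb E_\xi(w_{Q,b}-1)^2\le8\mu^2\ell^2\sum_bI_\xi(Y_{Q,b};Z).$$

The last step is Pinsker's inequality, applied to the laws of $Y_{Q,b}$ with and without conditioning on $Z$.

The variables $Y_{Q,b}$ are independent under $\xi$, so $\sum_{Q,b}I_\xi(Y_{Q,b};Z)\le2m\pi T/N$. The final state is part of $Z$. The sum in (12) is therefore at most

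$$16\mu^2\ell^2m\pi T/N+\mu^2\le N/8 .$$

Taking the larger of the two values of $\mu$ proves (i). ∎

## C Proof of Theorem 2

**Step 1: Upper bound.** Take an optimal set $\mathcal A$. We may assume that its cubes have level less than $J$, since $T\beta_Q^2\le1$ at higher levels.

Let $\mathcal P$ be obtained by splitting these cubes and all their ancestors. Let $g$ be the $L^2$ projection of $f$ onto the functions that are polynomial on each cube of $\mathcal P$. Then

$$|g|\le C,\qquad\#\mathcal P\le1+2^dJm,\qquad\|f-g\|_2^2\le\sum_{Q\notin\mathcal A}\beta_Q^2 .$$

Each $Q\in\mathcal A$ accounts for at most $2^dJ$ cubes of $\mathcal P$, all of volume at least $2^{-d}|Q|$. Apply Theorem 1 with $h=0$, conditionally on the data, and use

$$\mathbb E[R_T(f)-R_T(g)]=\sum_t\mathbb E(f-g)^2(x_t)\le DT\|f-g\|_2^2. \tag{13}$$

**Step 2: Lower bound.** Let $\mathcal U=\{Q:T\beta_Q^2>1+K_Q\}$. These cubes have level less than $J$. Write their coefficients in decreasing order as $b_1\ge b_2\ge\cdots$. Taking for $\mathcal A$ the first $m$ of them gives

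$$\mathcal I_{T,m}(f)\le1+T\|f-\Pi_Jf\|_2^2+\sum_{j<J}\sum_{Q\in\mathcal D_j}\min\{T\beta_Q^2,1+K_Q\}+T\sum_{i>m}b_i^2 .$$

It suffices to force each of the four terms separately.

*First term.* One of the constants $\pm1$ forces regret $1$ in the first round. Later rounds have nonnegative expected regret.

*Second term.* Take $g=c\sum_{Q\in\mathcal D_J}\xi_Q(f-\Pi_Jf)\mathbf 1_Q$, with independent uniform signs. For small $c$, this function belongs to $\mathcal C(f)$. Given $x_t$, its cube of level $J$ has not been visited before with probability at least $1/4$. On that event its sign is independent of the past. The regret is therefore at least $T\|g\|_2^2/4$.

*Third term.* Let $\psi$ be polynomial on each child of the unit cube, orthogonal to all polynomials, and of supremum norm $1$. If $k$ cubes of level $j$ satisfy $\beta_Q\ge b$, then

$$\mathcal H(N_j,k,b\sqrt{N_j})\subset\mathcal C(f).$$

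A decreasing nonnegative sequence satisfies $\sum_{i\le n}z_i\le(1+\ln n)\max_iiz_i$. So the third term is $\lesssim k\min\{Tb^2,1+N_j/m\}$ for some such $(j,k,b)$. Lemma 2(i) applies.

*Fourth term.* If it is nonzero, it is $\lesssim Tib_i^2$ for some $i>m$. Some level contains $k\ge i/L>m/L$ of the first $i$ cubes. The learner has at most $m/(4L)$ bits, so Lemma 2(ii) applies with $b=b_i$. ∎

## D Proof of Theorem 3

Put $\gamma=\sigma p$ in parts (a) and (c), and $\gamma=\sigma\min\{p,1\}$ in part (b). Take $\pi=1$ in (a) and (b), and write $\rho=\rho(\gamma,\pi)$.

**Step 1: Reductions for the upper bounds.** It suffices to prove the upper bounds for $m$ a power of two, using $m\operatorname{polylog}(T)$ bits. Dividing $m$ by a polylogarithmic factor changes $\rho$ by at most such a factor. If $m$ is itself polylogarithmic, predicting zero is enough.

The norm decreases with $p$, so we may assume $p\le2$ in (a) and (c), and $p\le4/3$ in (b). We check that this does not increase $\rho$.

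- At $p=2$ in (a) and (c), only the first and third terms of (3) matter, by (4).
- At $p=4/3$ in (b), the search term is dominated by the others. For $\sigma\ge1/2$ this follows from (4). For $\sigma<1/2$ it follows from $(mT)^{-2\sigma/3}=(m^{-2\sigma})^{1/3}(T^{-\sigma})^{2/3}$.

Set $N_-=\rho^{-1/(2\sigma)}$ and $N_+=\rho^{-1/\gamma}$, so that $1\le N_-\le N_+$. The definition of $\rho$ gives

$$N_-\le\min\{m,T\rho\},\qquad N_+\le\min\{T,m/\rho\}. \tag{14}$$

Let $j_0$ be the last level with $N_j\le N_-$, and let $j_1\le J$ be the first level with $N_j\ge N_+$.

**Step 2: Nonlinear approximation.** Let $f_Q$ be a best polynomial approximation of $f\in\mathcal B$ in $L^p(Q)$, and put $f_j=\sum_{Q\in\mathcal D_j}f_Q\mathbf 1_Q$. Whitney's inequality, summed over cubes, gives for every $p>0$ (see [11])

$$\|f-f_j\|_p\le C\omega_S(f,2^{-j})_p\le CN_j^{-\sigma}.$$

By equivalence of norms on polynomials, $|f_j|\le C$. Let $h_Q$ be $f_Q$ minus the approximant on the parent of $Q$, and let $\theta_Q=\sup_Q|h_Q|$. On a level with $N$ cubes, the same equivalence gives

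$$\frac1N\sum_Q\theta_Q^p\le CN^{-\sigma p},\qquad\theta_Q\le CA,\qquad\text{where }A=\min\{1,N^{1/p-\sigma}\}. \tag{15}$$

Define a threshold $a$, depending on $N$, by

$$a^2=\max\Big\{\frac NT,\ \frac{\rho N}m,\ \frac{N^2}{m\pi T}\Big\},\qquad\bar a=\min\{a,A\}.$$

We claim that

$$N^{-\sigma p}\,\bar a^{\,2-p}\le\rho\qquad\text{for all }N\ge N_- . \tag{16}$$

Treat the three entries of the maximum separately. For each of them, the left side of (16) is a power of $N$ until the entry reaches $A^2$, and it decreases afterwards. So it suffices to check $N_-$ and the crossing point.

- At $N_-$, we have $a^2\le\rho$ by (14). The left side is then at most $\rho^{p/2}\rho^{1-p/2}=\rho$.
- If $\sigma p\le1$, the crossings are at $T$, $m/\rho$ and $\sqrt{m\pi T}$. There the left side equals $N^{-\sigma p}$, which is at most $\rho$ by (14) and (3).
- If $\sigma p>1$, the left side equals $A^2/N$ at a crossing. The three values are $1/T$, $\rho/m$ and $(m\pi T)^{-\chi}$, and all are at most $\rho$.

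This proves (16).

Call a cube of level in $(j_0,j_1]$ *large* if $\theta_Q>C_0a$, where $C_0$ is a large constant. A level that contains a large cube has $a\le A$. By (15) and (16), its number of large cubes is at most

$$\frac{\rho N}{a^2}=\min\Big\{T\rho,\ m,\ \frac{m\pi T\rho}N\Big\}.$$

Form the tree made of all cubes of level at most $j_0$, the large cubes, their ancestors, and the siblings of these cubes. Let $\mathcal P$ be its set of leaves. Each large cube adds at most $2^dJ$ cubes, none of them smaller than itself. Hence

$$\#\mathcal P\le4^dL^2m,\qquad\sum_{Q\in\mathcal P}\Big(1+\frac1{m\pi|Q|}\Big)\lesssim T\rho. \tag{17}$$

Let $g=\sum_{Q\in\mathcal P}f_Q\mathbf 1_Q$. Reset $h_Q$ and $\theta_Q$ to zero on the tree and beyond level $j_1$. Then $f_{j_1}=g+h$, and every remaining $\theta_Q$ is at most $C\bar a$. On each level,

$$\frac1N\sum_Q\theta_Q^{\,v}\le CN^{-\sigma p}\,\bar a^{\,v-p}\qquad\text{for }v\ge p. \tag{18}$$

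Taking $v=2$ and using (16) gives $\|h\|_2^2\lesssim\rho$.

Finally, $f-f_{j_1}$ is bounded and $\int|f-f_{j_1}|^{\gamma/\sigma}\le C\rho$. Therefore $\|f-g\|_2^2\lesssim\rho$ in all three parts. In part (b) we also have $\|f-f_{j_1}\|_1\le C\rho$.

The upper bound in (a) now follows from Theorem 1, (13) and (17).

**Step 3: Arbitrary labels.** Replacing $f$ by $f_{j_1}$ changes the expected regret by at most $CT\rho$. We apply (2) to $g+h$ and take expectations, using $\mathbb En_Q\le DT/N$. The first sum is controlled by (17), and $\sum_Q\theta_Q^2n_Q$ by (18) and (16). For the other terms, fix a level with $N_-\le N\le2^dN_+$.

*The terms in $\Sigma$.* Put $e=N^{-1}\sum_Q\theta_Q$. By Minkowski's inequality, this level contributes at most $e\sqrt{DTN}$ to $(\mathbb E\Sigma^2)^{1/2}$. So it suffices to prove

$$Ne^2\le C\min\{T\rho^2,\ m\rho\}. \tag{19}$$

- If $p\ge1$, then $Ne^2\le CN^{1-2\sigma}$. At $N_-$ and $N_+$, this power equals $\rho N_-$ and $\rho^2N_+$ respectively. Both satisfy (19), by (14).
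- If $p<1$ and $a\le CA$, then $e\le C\rho/a$ by (18) and (16), and (19) follows from the definition of $a$. This case includes every level when $\sigma p\le1$, because then $N_+\le\min\{T,m/\rho,\sqrt{mT}\}$.
- If $p<1$, $\sigma p>1$ and $a>A$, then $e\le CA/N$. By (16), $Ne^2\le CA^2/N\le C\rho$. This suffices, since $T\rho\ge1$.

*The last term.* Let $\zeta=N^2/(mT)$. By concavity in $n_Q$, the expected contribution of the level is at most $CTU$, where

$$U=\frac1N\sum_Q\min\{\theta_Q,\ \theta_Q^{4/3}\zeta^{1/3}\}.$$

We show that $U\le C\rho$. If $\zeta\le A^2$, then $\zeta\le\bar a^2$, and we conclude from (18) with $v=4/3$ and (16). If $\zeta>A^2$, there are three cases.

- If $\sigma p>1$, then $U\le C\zeta^{1/3}A^{4/3}/N$. This bound decreases in $N$, and it equals $C(mT)^{-\chi}$ when $\zeta=A^2$.
- If $\sigma p\le1$ and $p\le1$, then $U\le CN^{-\sigma p}\le C(mT)^{-\sigma p/2}$.
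- If $\sigma p\le1$ and $1<p\le4/3$, the minimum is at most the weighted geometric mean $\theta_Q^p\zeta^{p-1}$. Thus $U\le CN^{-\sigma p}\zeta^{p-1}$, which is a power of $N$. It is at most $C\rho$ at $N=\sqrt{mT}$. At $N=N_+$, (14) gives $\zeta\le1/\rho$, so it is at most $C\rho^p\rho^{1-p}=C\rho$.

This proves the upper bound in (b).

**Step 4: Several passes.** For (c) we use thresholding with time sharing. All levels $j<J$ are treated in parallel.

Divide the cubes of level $j$ into batches of at most $m$. Give each batch its own segment of

$$T_j=\big\lfloor T/\lceil N_j/(m\pi)\rceil\big\rfloor$$

consecutive observations in one of the passes. Skip the level if $T_j<N_j$. Otherwise, estimate the wavelet coefficients of the batch by empirical averages over its segment, rounding the summands to precision $1/T$. The scaling coefficients are estimated from the whole sample, at a risk of $C/T$.

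The summands have bounded variance and size at most $C\sqrt{N_j}$. By Bernstein's inequality, with probability at least $1-1/T$, each estimated coefficient vector is within $\lambda_j=CL/\sqrt{T_j}$ of the truth. On each level, keep the $4^dL^2m$ largest vectors among those of norm at least $2\lambda_j$. Clip the resulting function to $[-1,1]$.

On the good event, a cube that is kept, or falls below the threshold, contributes at most $9\min\{\beta_Q^2,\lambda_j^2\}$ to the error. So does a cube on a skipped level, where $\beta_Q^2\le1/N_j\le\lambda_j^2$.

Vectors above the threshold have their norms estimated within a factor of $2$. The ones discarded for lack of space therefore contribute at most $C\sum_{Q\notin\mathcal A}\beta_Q^2$, for any set $\mathcal A$ of at most $4^dL^2m$ cubes.

Take for $\mathcal A$ the internal nodes of the tree of Step 2. Then $\sum_{Q\notin\mathcal A}\beta_Q^2\le\|f-g\|_2^2$. By (17), the risk is

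$$\lesssim\frac1T+\frac1T\sum_{Q\in\mathcal A}\Big(1+\frac1{m\pi|Q|}\Big)+\|f-g\|_2^2\lesssim\rho .$$

**Step 5: Lower bounds.** We return to general $p$. Take $\psi$ smooth and supported in the interior of the unit cube. Every $g\in\mathcal H(N_j,k,a)$ satisfies

$$\omega_S(g,\delta)_p\le Ca(k/N_j)^{1/p}\min\{1,2^j\delta\}^S .$$

Hence $\mathcal H(N,k,a)\subset\mathcal B$ whenever $a\le1$ and $a(k/N)^{1/p}N^\sigma\le c$. Apply Lemma 2 with the parameters below, where $N$ is first rounded up to a power of $2^d$.

| Term | Condition | $N$ | $k$ | $a$ | Part of Lemma 2 |
|---|---|---|---|---|---|
| $T^{-2\sigma/(2\sigma+1)}$ | none | $T^{1/(2\sigma+1)}$ | $N$ | $cN^{-\sigma}$ | (i) |
| $m^{-2\sigma}$ | none | $4m$ | $N$ | $cN^{-\sigma}$ | (ii) |
| $T^{-\sigma p}$ | $\sigma p<1$ | $T$ | $\lceil N^{1-\sigma p}\rceil$ | $c$ | (i) |
| $m^{-\sigma p/(1-\sigma p)}$ | $\sigma p<1$ | $(4m)^{1/(1-\sigma p)}$ | $\lceil N^{1-\sigma p}\rceil$ | $c$ | (ii) |
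| $(m\pi T)^{-\chi}$ | $\sigma p\le1$ | $\sqrt{m\pi T}$ | $\lceil N^{1-\sigma p}\rceil$ | $c$ | (i) |
| $(m\pi T)^{-\chi}$ | $\sigma p>1$ | $(m\pi T)^{1-\chi}$ | $1$ | $cN^{1/p-\sigma}$ | (i) |

When $\sigma p\ge1$, the term $T^{-\sigma p}$ is dominated by the first row. This proves the lower bounds in (a) and (c).

The i.i.d. model satisfies Assumption 1, so these bounds also hold in (b). It remains to obtain the terms $m^{-\sigma/(1-\sigma)}$ and $T^{-\sigma}$, for $\sigma<1$. Let $g_\xi=\sum_Q\xi_Q\psi_Q$, with independent uniform signs on all $N$ cubes. Use uniform inputs and the comparator $ag_\xi\in\mathcal B$, where $a=cN^{-\sigma}\le1/4$. A similar misspecified construction appears in [21].

First let the labels be signs with mean $g_\xi(x_t)$. By (11), the expected regret in each round is at least $c_\psi(a-2m/N)$. Take the smallest $N$ with $aN\ge4m$. The regret is then at least $cTm^{-\sigma/(1-\sigma)}$.

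Next take $N=N_J$. Let $y_t=g_\xi(x_t)$ on the first visit to a cube, and $y_t=0$ on later visits. Every label has mean zero given the past and the current input, so no learner improves on predicting zero. Given $x_t$, the round is a first visit with probability at least $1/4$. The comparator therefore improves on zero by at least $c_\psi(a/2-a^2)$ per round. The regret is at least $cT^{1-\sigma}$. ∎
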